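# RBS: Online FAR Control with Provably Minimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online filters such as OSCS (Hu et al., 2026) control the false acceptance rate (FAR) by bounding the average posterior probability of maliciousness among accepted inputs. They are meant for endless streams and small memory, yet they certify this bound with exact, unbounded counters. We ask how many memory states a filter needs to keep the certificate while losing at most $\varepsilon$ in power against the oracle threshold, and we find the answer with its leading constant. If the law of the posterior is known, $(1+o(1))\Gamma\varepsilon^{-3/2}$ states are necessary and sufficient. If it ranges over a one-parameter family, the answer becomes $(1+o(1))\Gamma'\varepsilon^{-2}$. Both constants are explicit: the first comes from the sharp Nash inequality and the second from the sharp logarithmic Sobolev inequality. Both are attained by *RBS*, a deterministic rule that stores one rounded number and respects the constraint on every input sequence. The lower bounds allow randomization, a free clock, and a vanishing violation of the constraint.

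## 1. Introduction

A filter that protects a language model must accept or reject each input on arrival. OSCS (Hu et al., 2026) turns a detection score into a posterior probability of maliciousness. It accepts the input whenever the average of these probabilities over all accepted inputs stays at most $\alpha$. This running constraint certifies the FAR conditionally on the observed scores.

Storage is a stated concern of OSCS, whose density estimator lives on a fixed grid so that the history can be discarded. Its decision step, however, keeps two exact counters that grow without bound. This raises a question: **how much memory does the certificate itself require?**

The counters encode a budget, which safe inputs replenish and risky inputs spend. A filter with finitely many states faces two competing demands. The first is **range**: confining the budget to a short interval forces the filter to move its threshold away from the optimum. The second is **resolution**: budgets that share a state must all be treated as the smallest of them, and the difference is lost.

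We solve this trade-off asymptotically. Our contributions are:

- **Problem formulation:** We define the number of states needed for certified FAR control at a given power loss.
- **Methodology:** We propose **RBS** (**R**ounded **B**udget **S**election), whose only state is a budget rounded down to a grid.
- **Theory:** We prove matching upper and lower bounds, including constants, for known and unknown laws. Not knowing the law raises the exponent from $3/2$ to $2$.

The results concern the decision step. Posterior probabilities are its input, and memory used to estimate them is not counted.

## 2. Related Work

**Selection under a Running Constraint** Gang et al. (2023) use the same constraint for online testing. They interpret it as a knapsack with varying capacity and add a threshold barrier to prevent wasteful spending. Ao et al. (2024) obtain $O(\sqrt T)$ regret for general laws and $O(\log^2T)$ regret against the hindsight optimum for discrete laws. Chen et al. (2026) study online linear programs with replenishment. These policies store the budget exactly, and we know of no earlier memory bounds for the problem. The decaying memory of Ramdas et al. (2017) concerns the error criterion rather than storage.

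**Inference and Control with Finite Memory** Finite-state inference goes back to Hellman & Cover (1970); see Berg et al. (2024) for a survey. Alon et al. (2010) study memory in load balancing. Maximizing an expected payoff under a worst-case guarantee is studied for finite games and energy Markov decision processes (Bruyère et al., 2014; Brázdil et al., 2016). Our certified budget is a potential of the kind used for energy objectives.

**Queues and Quantization** RBS combines known ideas. The inverse-square cost of confining a queue appears in Berry & Gallager (2002). Letting a price follow the remaining budget is the principle behind drift-plus-penalty and dual descent methods (Neely, 2010; Balseiro et al., 2023). Nonuniform grids come from high-resolution quantization (Gray & Neuhoff, 1998). What is new here is the lower bound over all finite-state rules, and the designs that meet it.

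## 3. Preliminaries

### 3.1. Notation

We write $\langle x_t\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}x_t$, and $\mathrm{TV}$ for the total variation distance between laws. Unless another limit is indicated, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$. The letter $A$ denotes a positive constant that may change between occurrences and does not depend on $\varepsilon$, $t$ or the rule.

### 3.2. Stream Model

Scores and labels $\delta_t\in\{0,1\}$ are i.i.d., with $\delta_t=1$ for a malicious input. Let $C_t$ be the posterior probability that $\delta_t=1$ given the score; this is $1-L_t$ in Hu et al. (2026). Its law is $\nu$, and the benign proportion is $\pi_c=1-\mathbb EC_t$.

Fix $\alpha\in(0,1)$ and put $\xi_t=\alpha-C_t$. The *oracle threshold* $b\in(\alpha,1)$ solves $\mathbb E[\xi_t\mathbf 1\{C_t\le b\}]=0$, and the oracle decision is $a_t^*=\mathbf 1\{C_t\le b\}$. Let $g$ be the density of $\nu$ at $b$, and define

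$$
d=b-\alpha,\qquad p=\nu((0,b]),\qquad \sigma^2=\mathbb E[a_t^*\xi_t^2],
$$

$$
\lambda_1=\frac{1-b}{d\pi_c},\qquad \lambda_2=\frac{1-\alpha}{d\pi_c},\qquad D=\frac{\sigma^4}{2gd^2}.
$$

### 3.3. Defender's Memory and Objective

An *$M$-state rule* has a state $I_t\in\{1,\dots,M\}$, with $I_0$ fixed. At time $t$ it draws $(a_t,I_t)$ from a distribution that depends only on $(t,I_{t-1},C_t)$, where $a_t=1$ means acceptance and $a_t=0$ rejection. The clock, fresh randomness and computation are free.

The *budget* is $S_t=\sum_{s\le t}a_s\xi_s$. The OSCS constraint is

$$
\frac{\sum_{s\le t}a_sC_s}{1\vee\sum_{s\le t}a_s}\le\alpha,\qquad\text{equivalently}\qquad S_t\ge0. \tag{1}
$$

It implies $\mathrm{FAR}\le\alpha$ (Hu et al., 2026, Proposition 4.1). We call a rule *safe* if (1) holds for all $t$ and all input sequences. We call it *weakly safe* under $\nu$ if $S_t\ge-r_t$ almost surely for some deterministic sequence with $r_t/t\to0$.

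The power at time $T$ and the long-run loss are

$$
\mathrm{Power}_T=\mathbb E\,\frac{\sum_{t\le T}(1-\delta_t)a_t}{1\vee\sum_{t\le T}(1-\delta_t)},\qquad
\mathrm{Loss}=\frac{\mathbb E[a_1^*(1-C_1)]}{\pi_c}-\liminf_{T\to\infty}\mathrm{Power}_T .
$$

For a set $\mathcal V$ of laws, $M^*(\varepsilon;\mathcal V)$ is the least $M$ such that a single $M$-state rule is weakly safe and has $\mathrm{Loss}\le\varepsilon$ under every $\nu\in\mathcal V$.

## 4. Methodology

We first split the loss into two parts, then describe RBS and its two designs.

### 4.1. Link to Power

Let $\ell_t=(a_t-a_t^*)(C_t-b)\ge0$ be the cost of disagreeing with the oracle.

**Proposition 4.1** (Loss decomposition). *Every rule satisfies*

$$
\mathrm{Loss}=\limsup_{T\to\infty}\frac1T\Big(\lambda_1\mathbb ES_T+\lambda_2\sum_{t\le T}\mathbb E\ell_t\Big).
$$

The proof is in Appendix A.1. Power is thus lost through unspent budget and through disagreements.

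### 4.2. Rounded Budget Selection

**Algorithm 1** Overall Procedure of RBS

**Require:** A finite grid $G\subset[0,m]$ containing $0$ and $m$; a threshold function $\theta$.

1. Set $Z_0=0$.
2. For $t=1,2,\dots$:
   - **Accept** if $C_t\le\theta(Z_{t-1})$ and $C_t\le\alpha+Z_{t-1}$. Otherwise **reject**.
   - Set $Z_t=\max\{z\in G:z\le Z_{t-1}+a_t\xi_t\}$.

RBS has $|G|$ states and uses neither a clock nor randomness. By induction $0\le Z_t\le S_t$, so it is safe. The decision step of OSCS corresponds to $\theta\equiv1$ without rounding.

Our grids are specified by a multiple $m$ of $\alpha$, a continuous profile $n_0\ge0$ on $[0,1]$, and a small slack $\zeta>0$. Choose a step function $n$ with $n_0+\zeta\le n\le n_0+2\zeta$. Cut each cell $[j\alpha,(j+1)\alpha]$ of $[0,m]$ into $\lceil\alpha\, n(j\alpha/m)/\varepsilon\rceil$ equal parts. If $m\to\infty$, then

$$
|G|=(1+o(1))\,\frac m\varepsilon\int_0^1n. \tag{2}
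$$

### 4.3. Design for a Known Law

Heuristically, a range $m$ costs order $m^{-2}$ in disagreements and order $m/M$ in rounding. This suggests $m\asymp\varepsilon^{-1/2}$.

Let $m$ be the multiple of $\alpha$ nearest to $2\pi\sqrt{\lambda_2D/\varepsilon}$, and put $y(z)=(z+m^{1/4})/(m+2m^{1/4})$. We use

$$
\theta(z)=b-\frac{2\pi\sigma^2}{gdm}\cot\big(\pi y(z)\big),\qquad n_0(y)=\lambda_1p\sin^2(\pi y). \tag{3}
$$

### 4.4. Design for an Unknown Law

Suppose the law belongs to a family $\{\nu_b\}$ indexed by its oracle threshold $b\in B=[b_0,b_1]$. The constants of Section 3.2 are now functions of $b$. Put $v=\lambda_2\sigma^2/(2d)$. Extend $v$ and $\lambda_1p$ to $B^+=[b_0-\zeta,b_1+\zeta]$ by their endpoint values.

Let $m$ be the multiple of $\alpha$ nearest to $\varepsilon^{-1}\int_{B^+}v$, and define $\theta$ and $n_0$ by

$$
\int_{b_0-\zeta}^{\theta(z)}v=\frac zm\int_{B^+}v,\qquad n_0(z/m)=(\lambda_1p)\big(\theta(z)\big). \tag{4}
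$$

The stored budget drifts to the point where $\theta$ equals the unknown $b$. One number therefore serves as both the certificate and the estimate of the threshold.

## 5. Theoretical Analysis

We state the assumptions and then the two main theorems. The proofs are in Appendix A.

**Assumption 5.1** (Regular law). An oracle threshold $b\in(\alpha,1)$ exists. The restriction of $\nu$ to $(0,1)$ has a density, which is continuous and positive at $b$.

*Remark* 5.2. Atoms at $0$ and $1$ are allowed. An atom at $0$ arises when malicious scores avoid a region, as under the separation assumption of OSCS with zero overlap.

**Assumption 5.3** (Regular family). Let $\alpha<b_0<b_1<1$. For each $b\in B$, the law $\nu_b$ is regular with oracle threshold $b$, and $b\mapsto\nu_b$ is continuous in total variation. Its density $g_b(x)$ is positive and jointly continuous for $b\in B$ and $x$ in a neighborhood of $B$.

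**Theorem 5.4** (Memory for a known law). *Under Assumption 5.1,*

$$
M^*(\varepsilon;\{\nu\})=(1+o(1))\,\Gamma\,\varepsilon^{-3/2},\qquad \Gamma=\pi\lambda_1p\sqrt{\lambda_2D}.
$$

*RBS with design (3), and $\zeta\to0$ slowly enough, attains this bound.*

**Theorem 5.5** (Memory for an unknown law). *Under Assumption 5.3,*

$$
M^*(\varepsilon;\{\nu_b\}_{b\in B})=(1+o(1))\,\Gamma'\,\varepsilon^{-2},\qquad \Gamma'=\int_B\frac{\lambda_1\lambda_2\,p\,\sigma^2}{2d}\,\mathrm db .
$$

*RBS with design (4), and $\zeta\to0$ slowly enough, attains this bound. For fixed $\zeta$, this design also has loss $O(\varepsilon)$ under each regular law with threshold in $B$, whether or not it belongs to the family.*

*Remark* 5.6. The definition of $M^*$ permits a clock, randomization and a sublinear overdraft. RBS uses none of these, so they do not help even in the leading constant. The lower bound of Theorem 5.5 applies to every class of laws that contains a regular family.

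*Remark* 5.7. The OSCS decision step has positive loss despite its exact counters, so RBS has higher power for small $\varepsilon$. To see this, choose $u>0$ with $\nu([0,\alpha-2u])>0$. Whenever the OSCS cutoff $\alpha+S_{t-1}$ is within $u$ of $b$, an input with $C_t\le\alpha-2u$ moves it at least $u$ away from $b$. Hence $\mathbb E\ell_t+\mathbb E\ell_{t+1}$ is bounded away from zero, and Proposition 4.1 applies.

## 6. Worked Example

Let $\nu$ put mass $1-2\varrho$ at $0$ and spread the rest uniformly over $[0,1]$. The poison rate is $\varrho$, and $b=\alpha+\sqrt{\alpha^2+\alpha(1-2\varrho)/\varrho}$. For $\alpha=0.05$, the laws with $\varrho\in[0.1,0.3]$ form a regular family.

| Poison rate | Leading term of $M^*$ | Value at $\varepsilon=10^{-4}$ |
|---|---|---|
| Known, $\varrho=0.2$ | $\approx0.047\,\varepsilon^{-3/2}$ | about 16 bits |
| Unknown, $\varrho\in[0.1,0.3]$ | $\approx0.004\,\varepsilon^{-2}$ | about 19 bits |

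These figures evaluate the asymptotic formulas. They are not simulations or finite-$\varepsilon$ guarantees.

## 7. Conclusion

Certified online FAR control needs about $\frac32\log_2(1/\varepsilon)$ bits when the posterior law is known and $2\log_2(1/\varepsilon)$ bits when it is not. In both cases one rounded budget is asymptotically optimal, down to the constant in the number of states. The joint memory cost of selection and posterior estimation remains open.

## Impact Statement

RBS enforces (1) for whatever probabilities it receives, including the estimates produced by OSCS. The resulting FAR guarantee is only as accurate as those probabilities. Our power results assume exact i.i.d. posteriors.

## A. Proofs

The argument has five parts.

1. **Useful lemmas (A.1)** collects the tools.
2. **The certified budget (A.2)** shows that every good rule implicitly rounds a variable whose law is close to a density with small Fisher information.
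3. **The cost of rounding (A.3)** bounds the number of states that this requires.
4. **The loss of RBS (A.4)** analyzes the two designs.
5. **The main theorems (A.5)** combines these results.

### A.1. Useful Lemmas

**Lemma A.1** (Sharp Nash inequality; Carlen & Loss, 1993). *For $f\in H^1(\mathbb R)\cap L^1(\mathbb R)$,*

$$\|f\|_2^6\le\frac{27}{16\pi^2}\|f'\|_2^2\,\|f\|_1^4 .$$

**Lemma A.2** (Logarithmic Sobolev inequality; Lieb & Loss, 2001, Theorem 8.14). *For $f\in H^1(\mathbb R)$ and $\kappa>0$,*

$$\int f^2\log\frac{e\kappa f^2}{\|f\|_2^2}\le\frac{\kappa^2}{\pi}\|f'\|_2^2 .$$

*In particular, $\int f^2\log(e\kappa f^2)\le\kappa^2\|f'\|_2^2/\pi$ whenever $\|f\|_2\le1$.*

Let $\Sigma_j$ denote a sum of $j$ independent copies of $a_1^*\xi_1$, independent of everything else.

**Lemma A.3.** *For all $j\ge1$ and $u\in\mathbb R$, $\mathrm{TV}(\Sigma_j+u,\Sigma_j)\le A|u|/\sqrt j+Ae^{-j/A}$.*

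*Proof.* By Assumption 5.1, the law of $a_1^*\xi_1$ is a mixture with one component uniform on an interval. Outside an event of probability $Ae^{-j/A}$, at least $j/A$ summands come from this component. Their sum has a log-concave density, whose maximum is at most the reciprocal of its standard deviation. Shifting a unimodal density by $u$ moves it in total variation by at most $|u|$ times its maximum. Adding the other summands cannot increase the distance. $\square$

*Proof of Proposition 4.1.* By the law of large numbers, $\mathrm{Power}_T-(\pi_cT)^{-1}\sum_{t\le T}\mathbb E[a_t(1-C_t)]\to0$. Multiply the identity

$$d(1-C_t)=(1-\alpha)(b-C_t)-(1-b)\xi_t$$

by $(a_t^*-a_t)/(d\pi_c)$. Take expectations using $\mathbb E[a_t^*\xi_t]=0$, and average over $t$. $\square$

### A.2. Lemmas for the Certified Budget

Fix a regular law and a weakly safe rule. For each state $i$ with $\Pr(I_t=i)>0$, let $z_{t,i}$ be the essential infimum of $S_t$ on $\{I_t=i\}$. Define the *certified budget* and the *waste* by

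$$Z_t=z_{t,I_t},\qquad W_t=Z_{t-1}+a_t\xi_t-Z_t .$$

Call step $t$ *fresh* if $0<C_t\le b$. This has probability $p$, and conditionally on it $\xi_t$ has a density. Set $\tilde W_0=0$ and

$$\tilde W_t=W_t+\mathbf 1\{t\text{ is not fresh}\}\,\tilde W_{t-1},\qquad \tilde Z_t=Z_t+\tilde W_t .$$

Thus $\tilde Z_t$ restores the waste incurred at and after the last fresh step.

**Lemma A.4.** *We have $W_t\ge0$ almost surely, and*

$$\langle\lambda_1\mathbb EW_t+\lambda_2\mathbb E\ell_t\rangle\le\mathrm{Loss},\qquad p\sum_{t\le T}\mathbb E\tilde W_t\le\sum_{t\le T}\mathbb EW_t .$$

*Proof.* Almost surely $Z_t-a_t\xi_t\le S_{t-1}$. Given $I_{t-1}=i$, the two sides are independent, so the left side is at most $z_{t-1,i}$. This gives $W_t\ge0$. Next, $S_T=Z_T+\sum_{t\le T}W_t$ and $Z_T\ge-r_T$, so Proposition 4.1 gives the first inequality. The second follows by summing $\mathbb E\tilde W_t=\mathbb EW_t+(1-p)\mathbb E\tilde W_{t-1}$. $\square$

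Now consider weakly safe rules with $\mathrm{Loss}\le\varepsilon$, where $\varepsilon\to0$. Since $\mathbf 1\{a_t\ne a_t^*\}\le\mathbf 1\{|C_t-b|\le\sqrt\varepsilon\}+\ell_t/\sqrt\varepsilon$, Lemma A.4 gives

$$\langle\mathbb EW_t\rangle=O(\varepsilon),\qquad\langle\mathbb E\tilde W_t\rangle=O(\varepsilon),\qquad\langle\Pr(a_t\ne a_t^*)\rangle=O(\sqrt\varepsilon). \tag{5}$$

Fix $\iota\in(0,1)$ and put $\eta=\iota^2/\sqrt\varepsilon$. Let $\Lambda$ be an independent standard logistic variable, and let $\rho_t=\psi_t^2$, with $\psi_t>0$, be the density of $Z_t+\eta\Lambda$. Each derivative of the logistic density is bounded in absolute value by a constant times the density. Therefore

$$|(\log\rho_t)^{(j)}|\le A\eta^{-j},\qquad j=1,2,3. \tag{6}$$

**Lemma A.5** (Smoothness). *We have $\langle\mathrm{TV}(\tilde Z_t,\rho_t)\rangle\le A\iota+o(1)$, with $A$ independent of $\iota$.*

*Proof.* We use Lindeberg's replacement method. Let $k=\lceil\varepsilon^{-1/4}\rceil$ and $K=\lceil\iota^2/\varepsilon\rceil$. For small $\varepsilon$ we have $k<K$, and it suffices to consider $t>K$.

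**Step 1: The last $k$ steps.** With probability $1-(1-p)^k$ there is a last fresh step $\tau$ in $(t-k,t]$. If also $a_s=a_s^*$ throughout this interval, then

$$\tilde Z_t=Z_{t-k}+\sum_{t-k<s\le t}a_s^*\xi_s-\sum_{t-k<s<\tau}W_s. \tag{7}$$

Consider the right side of (7) as a random variable in its own right. Condition on $\tau$, on the history before $\tau$, and on $C_{\tau+1},\dots,C_t$. Every term is then fixed except $\xi_\tau$, which has the fixed density of a fresh step.

Translation is continuous in $L^1$. So if the last sum is at most $\sqrt\varepsilon$, deleting it changes the conditional law by $o(1)$. That sum exceeds $\sqrt\varepsilon$ with probability at most $\varepsilon^{-1/2}\sum_{t-k<s\le t}\mathbb EW_s$. By (5),

$$\langle\mathrm{TV}(\tilde Z_t,Z_{t-k}+\Sigma_k)\rangle\le(1-p)^k+O(k\sqrt\varepsilon)+o(1)=o(1).$$

**Step 2: The earlier steps.** For $k\le j<K$ and $s=t-j$, we have $|Z_s-Z_{s-1}-a_s^*\xi_s|\le W_s+\mathbf 1\{a_s\ne a_s^*\}$. Lemma A.3 gives

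$$\mathrm{TV}(Z_s+\Sigma_j,\,Z_{s-1}+\Sigma_{j+1})\le\frac{A}{\sqrt j}\big(\mathbb EW_s+\Pr(a_s\ne a_s^*)\big)+Ae^{-j/A}.$$

Put $Y_t=Z_{t-K}+\Sigma_K$. Summing over $j$ and using (5) and Step 1, we obtain

$$\langle\mathrm{TV}(\tilde Z_t,Y_t)\rangle\le A\sqrt{K\varepsilon}+o(1)\le A\iota+o(1).$$

**Step 3: Adding the noise.** Lemma A.3 gives $\mathrm{TV}(Y_t,Y_t+\eta\Lambda)\le A\eta/\sqrt K+o(1)\le A\iota+o(1)$. The shift bound for unimodal densities gives $\mathrm{TV}(\tilde Z_t+\eta\Lambda,Z_t+\eta\Lambda)\le\mathbb E\tilde W_t/\eta$. Now apply the triangle inequality along

$$\tilde Z_t,\quad Y_t,\quad Y_t+\eta\Lambda,\quad\tilde Z_t+\eta\Lambda,\quad Z_t+\eta\Lambda.\qquad\square$$

**Lemma A.6** (Fisher information). *For fixed $\iota$, $\langle D\|\psi_t'\|_2^2-\mathbb E\ell_t\rangle\le o(\varepsilon)$.*

*Proof.* Fix $t$ and put $h(z)=-(D/\sigma^2)\,\mathbb E\log\rho_t(z+\eta\Lambda)$. By (6), $\|h^{(j)}\|_\infty\le A_\iota\varepsilon^{j/2}$ for $j=1,2,3$, where $A_\iota$ depends on $\iota$. All error terms below are uniform in $t$.

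**Step 1: A one-step inequality.** Condition on $Z_{t-1}=z$ and let $Q=h(z+\xi_t)-h(z)$. Then

$$\ell_t+a_tQ=a_t^*Q+(a_t-a_t^*)(C_t-b+Q).$$

The first term on the right has mean $\frac{\sigma^2}2h''(z)+O(\varepsilon^{3/2})$.

Because $(a_t-a_t^*)(C_t-b)\ge0$, the second term is nonnegative unless $|C_t-b|\le A_\iota\sqrt\varepsilon$. This event has probability $O(\sqrt\varepsilon)$, and on it $Q=-dh'(z)+O(\varepsilon)$. Moreover,

$$(a_t-a_t^*)\big(C_t-b-dh'(z)\big)\ge-|C_t-b-dh'(z)|\;\mathbf 1\{C_t\text{ lies between }b\text{ and }b+dh'(z)\},$$

and the right side has mean $-\frac12gd^2h'(z)^2+o(\varepsilon)$.

We also have $h(Z_t)=h(z)+a_tQ+O(\sqrt\varepsilon)W_t$. The function $\frac{\sigma^2}2h''-\frac{gd^2}2h'^2$ is $O(\varepsilon^{3/2})$-Lipschitz, and $|Z_t-z|\le1+W_t$. Hence

$$\mathbb E\ell_t+\mathbb Eh(Z_t)-\mathbb Eh(Z_{t-1})\ge\mathbb E\Big[\frac{\sigma^2}2h''(Z_t)-\frac{gd^2}2h'(Z_t)^2\Big]-o(\varepsilon)-O(\sqrt\varepsilon)\,\mathbb EW_t. \tag{8}$$

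**Step 2: Telescoping the entropy.** Integration by parts and Jensen's inequality give, respectively,

$$\frac{\sigma^2}2\mathbb Eh''(Z_t)=2D\|\psi_t'\|_2^2,\qquad\frac{gd^2}2\mathbb Eh'(Z_t)^2\le D\|\psi_t'\|_2^2 .$$

Let $H_t=-\int\rho_t\log\rho_t$. Cross-entropy is at least entropy, so

$$\mathbb Eh(Z_t)-\mathbb Eh(Z_{t-1})\le(D/\sigma^2)(H_t-H_{t-1}).$$

Since $|Z_T|\le T$, we have $H_T\le\frac12\log\big(2\pi e(T^2+A\eta^2)\big)$. Average (8) over $t\le T$, let $T\to\infty$, and use (5). $\square$

Now let $\iota=\iota(\varepsilon)\to0$ so slowly that $\eta\to\infty$, Lemma A.6 still holds, and $\langle\mathrm{TV}(\tilde Z_t,\rho_t)\rangle=O(\iota)$. Define the nonnegative quantities

$$w_t=\frac{\mathbb E\tilde W_t}{\varepsilon},\qquad J_t=\frac{\|\psi_t'\|_2^2}{\varepsilon},\qquad l_t=\frac{\lambda_2\mathbb E\ell_{t+1}}{\varepsilon},\qquad e_t=\frac{\mathrm{TV}(\tilde Z_t,\rho_t)}{\sqrt\iota}.$$

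Lemmas A.4–A.6 give

$$\langle\lambda_1pw_t+\lambda_2DJ_t\rangle\le1+o(1),\qquad\langle\lambda_1pw_t+l_t\rangle\le1,\qquad\langle e_t\rangle=o(1). \tag{9}$$

By (6), we also have $|\psi_t'|\le\psi_t$ for small $\varepsilon$.

### A.3. Lemma for the Cost of Rounding

**Lemma A.7.** *For each $\varepsilon$ in a sequence tending to $0$, take finitely many points $z_i$ with weights $\omega_i\in(0,1]$, a random index $I$, and a random variable $\tilde Z\ge z_I$. Let $\psi^2$ be a probability density with $\psi>0$, $|\psi'|\le\psi$ and $\mathrm{TV}(\tilde Z,\psi^2)\to0$. Suppose that the limits*

$$w=\lim\frac{\mathbb E(\tilde Z-z_I)}\varepsilon,\quad J=\lim\frac{\|\psi'\|_2^2}\varepsilon,\quad N=\lim\varepsilon^{3/2}\sum_i\omega_i,\quad l=\lim\mathbb E\log\frac1{\omega_I}$$

*exist and are finite.*

*(a) If all $\omega_i=1$, then $Jw^2N^2\ge4\pi^2/27$.*

*(b) In general, $2wN\ge\kappa\exp(1-\kappa^2J/\pi-l)$ for every $\kappa>0$.*

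*Proof.* Let $\varphi(u)=\varepsilon^{-1/4}\psi(u/\sqrt\varepsilon)$, so that $\|\varphi\|_2=1$ and $\|\varphi'\|_2^2\to J$. Fix $\gamma,\beta>0$ and put

$$\chi(x)=\frac1{\max(\varepsilon^{-1/4}\psi(x),\gamma)},\qquad F_i(x)=\big(\beta\varepsilon\sqrt{\omega_i}\,\chi(x)-(x-z_i)\big)_+\mathbf 1\{x\ge z_i\}.$$

Each $F_i$ is bounded by $\beta\varepsilon/\gamma$ and supported in $[z_i,z_i+\beta\varepsilon/\gamma]$. On that interval $\psi=(1+o(1))\psi(z_i)$, uniformly in $i$. Using $\chi\le\varepsilon^{1/4}/\psi$ and computing the area of a triangle, we get

$$\int F_i\psi^2\le(1+o(1))\tfrac12\beta^2\varepsilon^{5/2}\omega_i .$$

The total variation hypothesis, applied to $\max_iF_i$, now gives

$$\beta\varepsilon\,\mathbb E[\sqrt{\omega_I}\,\chi(\tilde Z)]-\mathbb E(\tilde Z-z_I)\le\mathbb E\max_iF_i(\tilde Z)\le\tfrac12\beta^2N\varepsilon+o(\varepsilon).$$

Divide by $\beta\varepsilon$, take the limit, and optimize over $\beta$:

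$$\limsup\,\mathbb E[\sqrt{\omega_I}\,\chi(\tilde Z)]\le\sqrt{2wN}. \tag{10}$$

In both parts we use the truncation $f=(\varphi-\gamma)_+$, which satisfies $\|f\|_2\le1$ and $\|f'\|_2\le\|\varphi'\|_2$.

**Part (a).** Put $R=\int\varphi^2/\max(\varphi,\gamma)$. Since $\chi\le1/\gamma$, we have $R=\mathbb E\chi(\tilde Z)+o(1)$. Pointwise,

$$f\le\frac{\varphi^2}{\max(\varphi,\gamma)},\qquad\varphi^2-f^2\le\frac{2\gamma\varphi^2}{\max(\varphi,\gamma)}.$$

Hence $\|f\|_1\le R$ and $\|f\|_2^2\ge1-2\gamma R$. Apply Lemma A.1 and (10), and let $\varepsilon\to0$ and then $\gamma\to0$. This yields $1\le\frac{27}{16\pi^2}J(2wN)^2$.

**Part (b).** The function $\Phi(s)=s^2\log(e\kappa s^2)$ satisfies $\Phi'(s)\le A_\kappa s^2$ for all $s>0$, with $A_\kappa$ depending only on $\kappa$. If $e\kappa\gamma^2\le1$, considering $\varphi<\gamma$ and $\varphi\ge\gamma$ separately gives

$$\varphi^2\log\big(e\kappa\max(\varphi,\gamma)^2\big)\le\Phi(f)+A_\kappa\gamma\varphi^2 .$$

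Since $\|\varphi\|_\infty^2\le\|\varphi'\|_2$, the function $\log\chi$ is bounded uniformly in $\varepsilon$. Thus, by Lemma A.2,

$$-2\,\mathbb E\log\chi(\tilde Z)=\int\varphi^2\log\big(\max(\varphi,\gamma)^2\big)+o(1)\le\frac{\kappa^2J}\pi-\log(e\kappa)+A_\kappa\gamma+o(1).$$

Jensen's inequality gives $(\mathbb E[\sqrt{\omega_I}\chi(\tilde Z)])^2\ge\exp\big(\mathbb E\log\omega_I+2\mathbb E\log\chi(\tilde Z)\big)$. Combine this with (10) and let $\gamma\to0$. $\square$

### A.4. Lemmas for the Loss of RBS

Here $Z_t$ is the number stored by Algorithm 1. It is a finite Markov chain, so its time-averaged law converges to a stationary law. Let $(Z,C,a,Z')$ be one stationary step, with $\xi$, $a^*$ and $\ell$ defined as before. Put $a^0=\mathbf 1\{C\le\theta(Z)\}$. Then

$$Z'=Z+a^0\xi+U^+-U^--W^0,\qquad U^+=(a-a^0)\xi,\qquad U^-=(Z+a\xi-m)_+ .$$

The term $U^+\ge0$ comes from refusing an unaffordable input, $U^-$ is overflow, and $0\le W^0=O(\varepsilon)$ is rounding. Proposition 4.1 gives

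$$\mathrm{Loss}=\lambda_1\mathbb E(W^0+U^-)+\lambda_2\mathbb E\ell. \tag{11}$$

The slack $\zeta$ is fixed and small throughout this subsection.

**Lemma A.8.** *If $m\to\infty$ and $\Pr(a\ne a^*)+\mathbb EU^-\to0$, then*

$$\mathbb EW^0=\frac{p\varepsilon}2\,\mathbb E\frac1{n(Z/m)}+o(\varepsilon).$$

*This also holds when the law varies with $\varepsilon$ along a convergent sequence in a regular family.*

*Proof.* For fixed $k$, over $k$ stationary steps, $Z_k-Z_0-\sum_{s\le k}a_s^*\xi_s\to0$ in probability. The sum is independent of $Z_0$, so

$$\limsup_{\varepsilon\to0}\,\sup_x\Pr(|Z-x|\le2)\le\sup_x\Pr(|\Sigma_k-x|\le3).$$

The right side tends to $0$ as $k\to\infty$, by the central limit theorem. At a cost $o(\varepsilon)$, we may therefore ignore the event that $Z$ lies within distance $2$ of $0$, of $m$, or of a jump of $n(\cdot/m)$. We may likewise ignore $\{a\ne a^*\}$.

Otherwise, the grid within distance $1$ of $Z$ is an arithmetic progression through $Z$. Its spacing $s=(1+o(1))\varepsilon/n(Z/m)$ divides $\alpha$, and $W^0/s$ is the fractional part of $a^*\xi/s$. This vanishes unless the step is fresh. Given a fresh step, its mean tends to $1/2$ as $s\to0$, as one sees by approximating the density of $\xi$ in $L^1$ by step functions.

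For varying laws, the law of $a^*\xi$ converges in total variation, so both limit arguments still apply. $\square$

**Lemma A.9.** *Under Assumption 5.1, design (3) has $\mathrm{Loss}\le\varepsilon$ for all small $\varepsilon$.*

*Proof.* Put $\Psi(y)=\sqrt{8/3}\sin^2(\pi y)$ and $q=\Psi'/\Psi=2\pi\cot(\pi y)$. Then $\int_0^1\Psi^2=1$ and $\int_0^1\Psi'^2=4\pi^2/3$. Let $Y=y(Z)$. Since $|\theta-b|=O(m^{-1/4})$, uniformly in $Z$ we have

$$\mathbb E[a^0\xi\mid Z]=(1+o(1))\frac{\sigma^2q(Y)}m,\qquad\mathbb E[a^0\xi^2\mid Z]=\sigma^2+o(1). \tag{12}$$

**Step 1: The boundary is negligible.** Let $V(z)=1/\sin(\pi y(z))$ on $[-1,m+1]$. We have $V=O(m^{3/4})$ and $|V^{(j)}|\le AV^{j+1}/m^j$ for $j\le3$. In particular, $V$ changes by a factor $1+o(1)$ over unit distances. Taylor's formula and (12) give

$$\mathbb E[V(Z+a^0\xi)-V(Z)\mid Z]=\frac{\pi^2\sigma^2}{m^2}\Big(\tfrac32V(Z)-(1+o(1))V(Z)^3\Big).$$

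Rounding changes $V$ by $O(\varepsilon V^2/m)=o(V^3/m^2)$. The correction $U^+$ acts within $[-1,1]$, where $V'\le-\sqrt m/A$. The correction $U^-$ acts within $[m,m+1]$, where $V'\ge\sqrt m/A$. Stationarity thus implies

$$\frac{\sqrt m}A\,\mathbb E(U^++U^-)\le\frac{\pi^2\sigma^2}{m^2}\,\mathbb E\Big[\tfrac32V(Z)-(1-o(1))V(Z)^3\Big].$$

It follows that $\mathbb EV(Z)^3=O(1)$ and $\mathbb E(U^++U^-)=O(m^{-5/2})=o(\varepsilon)$.

If $Z\ge d/2$, then $a\ne a^0$ implies $U^+\ge d/2$. If $Z<d/2$, then $\mathbb E[U^+\mid Z]\ge\frac d2\nu((\alpha+d/2,\theta(Z)])\ge1/A$. Hence $\Pr(a\ne a^0)\le A\,\mathbb EU^+=o(\varepsilon)$.

**Step 2: The limiting law.** The bound on $\mathbb EV(Z)^3$ makes $Y$ tight in $(0,1)$ and $q(Y)^2$ uniformly integrable. Let $\mu$ be a subsequential limit law of $Y$. For $\phi\in C_c^\infty(0,1)$, stationarity of $\phi(Y)$, Taylor's formula and (12) give

$$\int\big(\tfrac12\phi''+q\phi'\big)\,\mathrm d\mu=0 .$$

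So the distribution $\frac12\mu'-q\mu$ is constant. Thus $\mu$ has a smooth density with $(\mu/\Psi^2)'=c/\Psi^2$ for some constant $c$. The integral of $\Psi^{-2}$ diverges at both endpoints and $\mu\ge0$, which forces $c=0$. Therefore $Y$ converges in law to the density $\Psi^2$, and so does $Z/m$.

**Step 3: The loss.** By Steps 1 and 2,

$$\mathbb E\ell\le(1+o(1))\frac g2\,\mathbb E(\theta(Z)-b)^2+o(\varepsilon)=(1+o(1))\frac{4\pi^2D}{3m^2}=(1+o(1))\frac{\varepsilon}{3\lambda_2}.$$

By Lemma A.8 and $n>n_0$,

$$\lim\frac{\lambda_1\mathbb EW^0}{\varepsilon}=\frac{\lambda_1p}2\int_0^1\frac{\Psi^2}n<\frac43\int_0^1\sin^2(\pi y)\,\mathrm dy=\frac23 .$$

Substituting into (11) proves the lemma. $\square$

**Lemma A.10.** *Under Assumption 5.3, design (4) has $\mathrm{Loss}\le\varepsilon$ simultaneously for all $\nu_b$ when $\varepsilon$ is small. It has loss $O(\varepsilon)$ under any fixed regular law with threshold in $B$.*

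*Proof.* By compactness, it suffices to treat a convergent sequence of laws in the family, or one fixed regular law. Let $b,d,g,p,\sigma$ refer to the actual law. Put

$$z^*=\theta^{-1}(b),\qquad X=Z-z^*,\qquad u(Z)=-\mathbb E[a^0\xi\mid Z]=\int_b^{\theta(Z)}(x-\alpha)\,\nu(\mathrm dx).$$

The point $z^*$ is at distance at least $m/A$ from $0$ and $m$. Monotonicity of the integral and positivity of the density near $b$ give $Xu(Z)\ge X^2/(Am)$. For large $m$ we also have $X(U^+-U^-)\le0$, $|X|W^0=O(1)$ and $|Z'-Z|\le2$.

For $k=1,2$, stationarity of $X^{2k}$ therefore yields

$$\mathbb EX^{2k}\le Am\,(1+\mathbb EX^{2k-2}).$$

Thus $\mathbb EX^2=O(m)$ and $\mathbb EX^4=O(m^2)$. The event $|X|>m^{4/5}$ has probability $O(m^{-6/5})=o(\varepsilon)$, so its contribution to (11) is negligible.

Outside this event we have $a=a^0$, $U^\pm=0$, and $\theta(Z)-b=(1+o(1))\varepsilon X/v(b)=o(1)$. Consequently, outside it,

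$$\mathbb E[\ell\mid Z]=(1+o(1))\frac g2(\theta(Z)-b)^2=(1+o(1))\frac{\varepsilon}{2d\,v(b)}\,Xu(Z).$$

Using stationarity of $X^2$ once more,

$$2\,\mathbb E[Xu(Z)]\le\mathbb E(Z'-Z)^2+2\,\mathbb E[|X|W^0]=\sigma^2+o(1).$$

Since $X/m\to0$ in probability, Lemma A.8 and (11) now give

$$\frac{\mathrm{Loss}}\varepsilon\le\frac{\lambda_2\sigma^2}{4d\,v(b)}+\frac{\lambda_1p}{2\,(n_0(z^*/m)+\zeta)}+o(1).$$

This is bounded for any fixed regular law. Within the family, the first term equals $1/2$ and the second is uniformly smaller than $1/2$. $\square$

### A.5. The Proofs of the Main Theorems

*Proof of Theorem 5.4.* By (2), design (3) uses $(\Gamma+O(\zeta)+o(1))\varepsilon^{-3/2}$ states. Lemma A.9, with $\zeta\to0$ slowly, proves the upper bound.

For the lower bound, take weakly safe $M$-state rules with $\mathrm{Loss}\le\varepsilon$ along a sequence on which $\varepsilon^{3/2}M\to N<\infty$. By (9), for each $\varepsilon$ there is a time $t$ at which

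$$\lambda_1pw_t+\lambda_2DJ_t+e_t\le1+o(1).$$

At these times $\mathrm{TV}(\tilde Z_t,\rho_t)\to0$. Pass to a subsequence on which $w_t\to w$ and $J_t\to J$. Then $\lambda_1pw+\lambda_2DJ\le1$. Lemma A.7(a), applied to $(I_t,\tilde Z_t,\psi_t)$, and the AM–GM inequality give

$$\frac{4\pi^2}{27}\le Jw^2N^2\le\frac{4N^2}{27\,\lambda_1^2p^2\lambda_2D}.$$

Hence $N\ge\Gamma$. $\square$

*Proof of Theorem 5.5.* By (2) and the change of variables in (4), the design uses $(\Gamma'+O(\zeta)+o(1))\varepsilon^{-2}$ states. Lemma A.10 proves the upper bound and the last assertion.

For the lower bound, take $M$-state rules that are weakly safe and have $\mathrm{Loss}\le\varepsilon$ under every $\nu_b$. Let $a_{t,i}(x)$ be the probability of accepting $C_{t+1}=x$ when $I_t=i$. This function does not depend on $b$. Define

$$\ell_{t,i}(b)=\int(x-b)\big(a_{t,i}(x)-\mathbf 1\{x\le b\}\big)\,\nu_b(\mathrm dx),$$

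$$\omega_{t,i}(b)=\exp\Big(-\frac{\lambda_2\ell_{t,i}(b)}\varepsilon\Big),\qquad N_t(b)=\varepsilon^{3/2}\sum_{i=1}^M\omega_{t,i}(b).$$

The weight $\omega_{t,i}(b)$ measures how useful state $i$ is under $\nu_b$. Under that law, $\mathbb E\log(1/\omega_{t,I_t}(b))=l_t$.

**Step 1: Each law needs many useful states.** Fix $b$ and let $N_*=\lambda_1p\sqrt{\pi\lambda_2D}$. We claim that

$$\liminf_{\varepsilon\to0}\ \liminf_{T\to\infty}\frac1T\sum_{t\le T}N_t(b)\ge N_*. \tag{13}$$

Suppose the left side equals $\bar N<\infty$, and work along a sequence attaining it. By (9), there are times $t$ with

$$2\lambda_1pw_t+(\lambda_2DJ_t+l_t)+\frac{N_t(b)}{N_*}+e_t\le2+\frac{\bar N}{N_*}+o(1).$$

Pass to a subsequence on which the first three terms converge, to $x_1,x_2,x_3$ respectively. Apply Lemma A.7(b) with $\kappa=\sqrt{\pi\lambda_2D}$, assigning arbitrary points $z_{t,i}$ to states of probability zero. It gives $x_1x_3\ge e^{1-x_2}$. Therefore

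$$2+\bar N/N_*\ge x_1+x_2+x_3\ge2+\log(x_1x_3)+x_2\ge3,$$

which proves (13).

**Step 2: Each state is useful for few laws.** Fix $(t,i)$ and put $\vartheta=b_0+\int_Ba_{t,i}$. If $\vartheta\ge b$, then $\int_b^{b_1}a_{t,i}\ge\vartheta-b$. If $\vartheta<b$, then $\int_{b_0}^b(1-a_{t,i})\ge b-\vartheta$.

By Assumption 5.3, for each $\gamma\in(0,1)$ there is $r>0$ such that

$$|x-b|\,g_b(x)\ge(1-\gamma)\,g_b(b)\min(|x-b|,r)\qquad\text{for all }x,b\in B .$$

The right side is nondecreasing in $|x-b|$. Its integral against a $[0,1]$-valued function of given mass on one side of $b$ is therefore smallest when that mass is packed next to $b$. Writing $g=g_b(b)$, we obtain

$$\ell_{t,i}(b)\ge\tfrac12(1-\gamma)\,g\,\min(|\vartheta-b|,r)^2 .$$

The function $\lambda_2g$ is positive and uniformly continuous on $B$. In the integral below, the region $|b-\vartheta|>\varepsilon^{1/4}$ thus contributes $o(1)$. The remaining region is bounded by a Gaussian integral of value $(1-\gamma)^{-1/2}+o(1)$. Since $\gamma$ is arbitrary,

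$$\int_B\sqrt{\frac{\lambda_2g}{2\pi\varepsilon}}\;\omega_{t,i}(b)\,\mathrm db\le1+o(1), \tag{14}$$

uniformly in $t$, $i$ and the rule.

**Conclusion.** Sum (14) over the $M$ states, multiply by $\varepsilon^2$, and average over $t\le T$. Apply Fatou's lemma as $T\to\infty$ and again as $\varepsilon\to0$. By (13),

$$\liminf_{\varepsilon\to0}\varepsilon^2M\ge\int_B\sqrt{\frac{\lambda_2g}{2\pi}}\;\lambda_1p\sqrt{\pi\lambda_2D}\;\mathrm db=\int_B\frac{\lambda_1\lambda_2\,p\,\sigma^2}{2d}\,\mathrm db=\Gamma'.\qquad\square$$
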